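# Convergence of Recursive Monte Carlo Filters Is Decided by the Nearest Particle

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recursive Monte Carlo filter with $n$ particles for observable autoregressive models in $\mathbb R^d$ with Lipschitz coefficients. The noise densities are positive, bounded and continuous, and the noises and the initial state have a moment of order greater than $d$. The signal may be explosive, and no relation between the two noise tails is assumed. We show that the filter is consistent uniformly in time if and only if the distance from the signal to the nearest particle is asymptotically tight. Consistency then improves automatically to the rate $n^{-1/2}$ in probability and to a time-uniform central limit theorem. Periodically resetting one particle from the data gives mean total variation error $O(n^{-1/2})$ in every such model. Without the reset, for a directly observed signal with isotropic Gaussian noises, the filter converges uniformly in time for all $L$-Lipschitz dynamics exactly when $L\le1+\sigma_U^2/\sigma_V^2$. These results answer questions of Lei and Bickel (2013) on light tails and on central limit theorems.

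**Key words and phrases:** central limit theorem, non-ergodic signal, particle filter, time-uniform convergence.

## 1 Introduction

Let a hidden signal $X_i\in\mathbb R^d$ and its observations $Y_i\in\mathbb R^{d'}$ satisfy

$$X_i=a(X_{i-1})+U_i,\qquad Y_i=b(X_i)+V_i,\qquad i\ge1,\tag{1.1}$$

where $X_0$, the $U_i$ and the $V_i$ are independent, with densities $p_0$, $p_U$ and $p_V$. The optimal filter $p_i$ is the conditional density of $X_i$ given $Y_1^i=(Y_1,\dots,Y_i)$. The recursive Monte Carlo (RMC) filter of Künsch (2005) replaces the integral in each prediction step by an average over $n$ particles, and returns a density $\hat p_i$. To run it indefinitely with a fixed $n$, one needs

$$\lim_{n\to\infty}\sup_{t\ge0}E\|\hat p_t-p_t\|_{\rm tv}=0.\tag{1.2}$$

Here $\|\cdot\|_{\rm tv}$ is the $L^1$ norm, and the expectation covers both the data generated by (1.1) and the simulation.

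Classical proofs of such statements use mixing conditions that are natural only on compact spaces (Del Moral and Guionnet (2001); Künsch (2005)). Building on Douc, Moulines, and Ritov (2009), Lei and Bickel (2013) treated (1.1) with any Lipschitz $a$ and a bi-Lipschitz $b$. They obtained

$$\sup_tE\|\hat p_t-p_t\|_{\rm tv}\le c\theta n^{-1/2}+2P(|U_1|>\theta),\qquad\theta>0,\tag{1.3}$$

when $p_U$ has exponential or heavier tails and $p_V$ has much lighter ones. They suggested that convergence should persist for Gaussian state noise, and raised the question of a time-uniform central limit theorem.

This paper gives a necessary and sufficient condition for (1.2). We work under conditions (A1)–(A3) of Section 2: Lipschitz coefficients, positive bounded continuous noise densities, a moment of order greater than $d$, and observability. Let $D_t$ be the distance from $X_t$ to the nearest particle.

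1. Property (1.2) holds if and only if $D_t$ is tight, uniformly in $t$, as $n\to\infty$. The error is then $O_P(n^{-1/2})$ and obeys a central limit theorem, both uniformly in time (Theorem 6).
2. If one particle is periodically moved to a crude estimate of the state, then $\sup_tE\|\hat p_t-p_t\|_{\rm tv}\le Cn^{-1/2}$ and the central limit theorem holds, with no further assumption (Theorem 7).
3. Let $b(x)=x$, $U_i\sim N(0,\sigma_U^2I)$ and $V_i\sim N(0,\sigma_V^2I)$. The unmodified filter has these same two properties for every $L$-Lipschitz $a$ if
$$L\le1+\sigma_U^2/\sigma_V^2.\tag{1.4}$$
For larger $L$ and $a(x)=Lx$, its mean error tends to the maximal value 2 as $t\to\infty$, for every $n$ (Theorem 9).

So the suggestion of Lei and Bickel fails when both noises are Gaussian, however small $\sigma_V$ is. It is correct when the observation noise has an exponential-power tail of higher order (Example 10).

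The criterion in the first result concerns a single particle of mass $1/n$, which resampling can destroy, and says nothing about the other $n-1$. The main new step, Lemma 4, shows why it is enough. With probability bounded below, the number of particles near the signal is multiplied by a factor proportional to the dispersion of the whole cloud about the signal. Since this number cannot exceed $n$, the dispersion must come down.

In related work, Le Gland and Oudjane (2003), Oudjane and Rubenthaler (2005), and Heine and Crisan (2008) prove uniform convergence for truncated algorithms. For ergodic signals, van Handel (2009) obtains time-averaged consistency when the whole particle measure is tight. Whiteley (2013) and Douc, Moulines, and Olsson (2014) control the asymptotic variance uniformly in time, with $n\to\infty$ taken first. For time-homogeneous Feynman–Kac models satisfying Lyapunov conditions, Caffarel, Del Moral, and de Montella (2024) prove time-uniform bounds, and Del Moral, Gerber, and Jasra (2026) reach the rate $n^{-1/2}$. Del Moral and Gerber (2026) allow unstable signals, with bounds that grow logarithmically in the horizon. Caffarel et al. also exhibit divergence for unstable linear motion in a fixed quadratic potential. Kelly and Stuart (2019) show that optimal-proposal particles follow the signal when the one-particle move is a strict contraction, which in our setting is (1.4) with strict inequality. Moving particles toward the data is a practical device used by Lenser and Veloso (2000), and analyzed by Akyildiz and Míguez (2020), whose time-uniform bound assumes mixing.

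Section 2 sets up the model and the algorithms. Section 3 develops the criterion, and Section 4 applies it to the unmodified filter. Section 5 discusses limitations. The longer proofs are in Section 6.

## 2 Preliminaries on filtering

### 2.1 Conditions on the model

The following conditions are in force throughout.

**(A1)** The maps $a$ and $b$ are Lipschitz. The densities $p_U$ and $p_V$ are continuous, positive, and bounded by a constant $M$.

**(A2)** $E(|X_0|^m+|U_1|^m+|V_1|^m)<\infty$ for some $m>d$.

**(A3)** There are an integer $\ell\ge1$, a constant $C$ and a measurable map $z$ such that, for all $x_0,\dots,x_\ell$ and $y_1,\dots,y_\ell$,

$$|x_\ell-z(y_1,\dots,y_\ell)|\le C\Big(1+\sum_{j=1}^\ell e_j\Big),\qquad e_j=|x_j-a(x_{j-1})|+|y_j-b(x_j)|.$$

Put $z_i=z(Y_{i-\ell+1}^i)$ for $i\ge\ell$. By (A2) and (A3), $E|X_i-z_i|^m$ is bounded by a constant that depends neither on $i$ nor on the law of $X_0$.

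Condition (A3) follows from the observability inequality

$$\sum_{j=0}^{\ell-1}|b(a^j(x))-b(a^j(x'))|\ge c|x-x'|,$$

where $a^j$ is the $j$th iterate. To see this, choose $\tilde z$ measurably so that it minimizes $x\mapsto\sum_{j\le\ell}|y_j-b(a^{j-1}(x))|$ to within 1. This function is at most $C\sum e_j$ at $x_1$, so $|x_1-\tilde z|\le C(1+\sum e_j)$, and $z=a^{\ell-1}(\tilde z)$ will do. Thus (A3) covers every bi-Lipschitz $b$ and every observable linear system, including partially observed ones.

### 2.2 The forward propagation and its approximations

Write $q(x,x')=p_U(x'-a(x))$, $g_i(x)=p_V(Y_i-b(x))$ and $\nu(f)=\int f\,d\nu$. We identify densities with measures. For a probability measure $\nu$, let

$$Q\nu(x')=\int q(x,x')\,\nu(dx),\qquad F_i\nu=\frac{g_i\,Q\nu}{\int g_i\,Q\nu},\qquad F_{k,t}=F_t\cdots F_{k+1}.$$

Then $p_t=F_{k,t}p_k$.

The *plain* RMC filter starts from $\hat p_0=p_0$. At time $i$ it draws $x_i^1,\dots,x_i^n$ independently from $\hat p_i$ and sets

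$$\eta_i=\frac1n\sum_{j=1}^n\delta_{x_i^j},\qquad\hat p_{i+1}=F_{i+1}\eta_i.$$

The *anchored* filter differs in one respect: when $i$ is a positive multiple of $\ell$, the particle $x_i^1$ is replaced by $z_i$ before $\eta_i$ is formed.

For both filters, $\eta_i^0$ denotes the empirical measure before any replacement, and

$$D_i=\min_j|x_i^j-X_i|,\qquad\Delta_i=\int|x-X_i|^m\,\eta_i(dx).$$

Let $\mathcal G_i$ be generated by $Y_1^i$ and all draws up to time $i$, and let $\mathcal H_i$ include $X_0,\dots,X_i$ as well. We write $Y$ for the whole observation sequence.

### 2.3 The backward function

Let $Z_t$ be the density of $Y_1^t$, and $\beta_{k,t}(x)$ the conditional density of $Y_{k+1}^t$ given $X_k=x$, both evaluated at the data. Set $Z_0=\beta_{t,t}=1$. Define

$$h_{k,t}=\frac{Z_k}{Z_t}\,\beta_{k,t},\qquad\varphi_{k,t}(x,x')=h_{k,t}(x)\{F_{k,t}\delta_x(x')-p_t(x')\}\quad(k<t).$$

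The measure $h_{k,t}p_k$ is the law of $X_k$ given $Y_1^t$. By the Bayes formula,

$$\nu(h_{k,t})\,F_{k,t}\nu=\int\nu(dx)\,h_{k,t}(x)\,F_{k,t}\delta_x=:T_{k,t}\nu.\tag{2.1}$$

The operator $T_{k,t}$ is the unnormalized filter multiplied by $Z_k/Z_t$. It is linear, and satisfies $T_{j,t}T_{k,j}=T_{k,t}$ and $T_{k,t}p_k=p_t$. The norm of $L^2(p_k)$ is written $\|\cdot\|_{k,2}$, and similarly for other exponents.

## 3 Convergence of recursive Monte Carlo filters

Fix $s$ and $\varepsilon$ with

$$\frac12<s<\frac m{m+d},\qquad\varepsilon=\frac{s-1/2}7.$$

Constants $c,C>0$ and $\rho\in(0,1)$ may change between displays. They depend on the model, and $c,C$ may also depend on parameters such as $r$, $K$ and $\theta$. They never depend on time, and they depend on $n$ only where we say so. Unless one filter is named, each statement holds for both.

### 3.1 The error over a polynomial horizon

We shall restart the model from other initial laws $\mu$, possibly discrete. Write $P^\mu$ and $E^\mu$ when $X_0\sim\mu$. Under $P^\mu$, the objects $p_t$, $Z_t$, $h_{k,t}$ and $\varphi_{k,t}$ are computed from $p_0=\mu$. Let $\mathcal M_K$ be the set of laws with $\int|x-x_*|^m\mu(dx)\le K$ for some point $x_*$.

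**Lemma 1.** *There are functions $B_t^\mu\ge0$ of $Y_1^t$ such that, for all $\mu$, $\nu$ and all data,*

$$\|F_{0,t}\mu-F_{0,t}\nu\|_{\rm tv}\le B_t^\mu+B_t^\nu,\qquad\text{and}\qquad\sup_\mu E^\mu B_t^\mu\le C\rho^t.$$

The proof adapts the two-copy argument of Kleptsyna and Veretennikov (2008) and Douc, Gassiat, Landelle, and Moulines (2010).

**Lemma 2.** *For $\mu\in\mathcal M_K$ and $0\le k<t$,*

$$E^\mu\|h_{k,t}\|_{k,2}^{2s}\le C,\qquad E^\mu\int\|\varphi_{k,t}(\cdot,x')\|_{k,2}\,dx'\le C\rho^{t-k}.$$

The first bound takes the place of a lower bound on the normalizing constant. Only a fractional moment is available, but $s>1/2$ suffices.

**Lemma 3.** *Let $\mu\in\mathcal M_K$ and $\hat p_0=\mu$. Let $\eta_0$ be either $\mu$ itself or the empirical measure of $n$ draws from $\mu$. For $0\le u\le t$,*

$$E^\mu\|F_{u,t}\hat p_u-p_t\|_{\rm tv}\le C\big(\rho^{t-u}n^{-1/2}+u^3n^{-s}\big).$$

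### 3.2 Recovery from a single particle

Lemma 3 is useful for about $n^{2\varepsilon}$ steps after a time at which $\Delta_k$ is bounded. The next lemma produces such times from an arbitrary configuration that contains one good particle.

**Lemma 4.** *For all $r,\theta>0$ there are $K$ and $c$ with the following property. If $n\ge2$ and $k$ is a multiple of $\ell$, then on $\{D_k\le r\}$,*

$$P\big(\Delta_{k+j\ell}\le K\text{ for some }1\le j\le\lceil\log n\rceil\ \big|\ \mathcal H_k\big)\ge cn^{-\theta}.$$

Let $\Lambda_t=\Lambda_t(r,n)$ be the event that fewer than $n^\varepsilon$ of the multiples $i$ of $\ell$ in $[t-n^{2\varepsilon},t)$ satisfy $D_i\le r$. For $t\le n^{2\varepsilon}$, let $\Lambda_t$ be empty.

**Proposition 5.** *For each $r>0$ there is $C_r$ such that, for all $n$ and $0\le u\le t$,*

$$E\big[\|F_{u,t}\hat p_u-p_t\|_{\rm tv}\,1_{\Lambda_u^c}\big]\le C_r\big(\rho^{t-u}+n^{-\varepsilon}\big)n^{-1/2}.$$

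*In particular,*

$$E\|\hat p_t-p_t\|_{\rm tv}\le2C_rn^{-1/2}+2P(\Lambda_t).\tag{3.1}$$

### 3.3 Time-uniform results

Let $f$ be a measurable function with $|f|\le1$, which may depend on $Y$. Define

$$f_{k,t}(x)=\int\varphi_{k,t}(x,x')f(x')\,dx',\qquad\tau_t^2(f)=\sum_{k<t}\|f_{k,t}\|_{k,2}^2.$$

Lemma 2 and Minkowski's inequality give

$$E\|f_{k,t}\|_{k,2}\le C\rho^{t-k},\tag{3.2}$$

so $E\tau_t(f)\le C$. Let $d_{\rm BL}$ be the bounded Lipschitz distance between laws on $\mathbb R$.

**Theorem 6.** *Under (A1)–(A3), the following are equivalent.*

(a) $\lim_{r\to\infty}\limsup_n\sup_tP(D_t>r)=0$.

(b) $\lim_n\sup_tE\|\hat p_t-p_t\|_{\rm tv}=0$.

(c) $\lim_{x\to\infty}\limsup_n\sup_tP(\sqrt n\,\|\hat p_t-p_t\|_{\rm tv}>x)=0$.

*Each of them implies*

$$\lim_{n\to\infty}\sup_{t,f}E\,d_{\rm BL}\Big(\mathcal L\big(\sqrt n\,(\hat p_t-p_t)(f)\mid Y\big),\ N(0,\tau_t^2(f))\Big)=0.\tag{3.3}$$

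*If $\sup_tP(\Lambda_t)=O(n^{-1/2})$ for some $r$, then all these statements hold, and*

$$\sup_tE\|\hat p_t-p_t\|_{\rm tv}\le Cn^{-1/2}.\tag{3.4}$$

The proof is in Section 6.2.

**Theorem 7.** *Under (A1)–(A3), the anchored filter satisfies (3.3) and (3.4).*

*Proof.* At positive multiples $i$ of $\ell$,

$$D_i\le|z_i-X_i|\le C\Big(1+\sum_{j=i-\ell+1}^i(|U_j|+|V_j|)\Big).$$

The right sides are i.i.d. Choose $r$ so that each is at most $r$ with probability at least $1/2$. Hoeffding's inequality gives $P(\Lambda_t)\le Ce^{-cn^{2\varepsilon}}$, and Theorem 6 applies. □

## 4 Autoregressive models with light tails

We turn to the plain filter. Except in Example 11, we take $b(x)=x$, so that (A3) holds with $\ell=1$ and $z_i=Y_i$. Let $W_i=U_i+V_i$ have density $p_W$, and let

$$\nu_w(dv)=\frac{p_V(v)\,p_U(w-v)}{p_W(w)}\,dv$$

be the law of $V_i$ given $W_i=w$. It describes how much of a prediction error $w$ the model attributes to the sensor.

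Put $w_i^j=Y_i-a(x_{i-1}^j)$. A draw from $\hat p_i$ is produced as follows:

$$\text{choose }j\text{ with probability proportional to }p_W(w_i^j),\quad\text{draw }V'\sim\nu_{w_i^j},\quad\text{return }Y_i-V'.\tag{4.1}$$

The part of the error attributed to the sensor is left uncorrected, and the dynamics then amplify it.

**Theorem 8.** *Assume (A1), (A2) and $b(x)=x$. Let $p_U$ and $p_V$ be non-increasing functions of the Euclidean norm, and let $L>0$.*

(a) *Suppose that $a$ is $L$-Lipschitz and that, for some $\kappa\in(0,1]$,*
$$\limsup_{|w|\to\infty}\int\big(L|v|/|w|\big)^\kappa\,\nu_w(dv)<1.$$
*Then the plain filter satisfies (3.3) and (3.4).*

(b) *Suppose that $a(x)=Lx$ and that $\nu_w(L|v|\le\lambda|w|)=O(|w|^{-c})$ as $|w|\to\infty$, for some $\lambda>1$ and $c>0$. Then, for every $n$, the plain filter has $D_t\to\infty$ almost surely and $E\|\hat p_t-p_t\|_{\rm tv}\to2$ as $t\to\infty$.*

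For Gaussian noise we can also decide the boundary case.

**Theorem 9.** *Let $b(x)=x$, $U_i\sim N(0,\sigma_U^2I)$ and $V_i\sim N(0,\sigma_V^2I)$, and let $E|X_0|^m<\infty$ for some $m>d$. Put $L_*=1+\sigma_U^2/\sigma_V^2$.*

(a) *For every $L_*$-Lipschitz $a$, the plain filter satisfies (3.3) and (3.4).*

(b) *If $a(x)=Lx$ with $L>L_*$, then the plain filter has $\lim_{t\to\infty}E\|\hat p_t-p_t\|_{\rm tv}=2$ for every $n$.*

When $a(x)=L_*x$ and $n=1$, the error $x_t^1-X_t$ is a random walk. Convergence at the boundary is therefore due to the selection step.

**Example 10.** Let $p_U(u)\propto\exp\{-(|u|/\sigma_U)^{\alpha_U}\}$ and $p_V(v)\propto\exp\{-(|v|/\sigma_V)^{\alpha_V}\}$, with positive exponents. Set

$$\gamma=\begin{cases}0,&\alpha_V>\alpha_U,\\[2pt] \big\{1+(\sigma_U/\sigma_V)^{\alpha/(\alpha-1)}\big\}^{-1},&\alpha_V=\alpha_U=\alpha>1,\\[2pt] 1,&\alpha_V<\alpha_U.\end{cases}$$

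In these three cases, Theorem 8(a) applies when $L\gamma<1$, and Theorem 8(b) applies when $L\gamma>1$.

To check this, write $w=|w|e$ and $\bar\alpha=\max(\alpha_U,\alpha_V)$. Under $\nu_w$, the vector $v/|w|$ has density proportional to $\exp(-|w|^{\bar\alpha}I_w)$, where

$$I_w(x)=|w|^{\alpha_U-\bar\alpha}(|e-x|/\sigma_U)^{\alpha_U}+|w|^{\alpha_V-\bar\alpha}(|x|/\sigma_V)^{\alpha_V}.$$

As $|w|\to\infty$, $I_w$ decreases locally uniformly to a function that grows like $|x|^{\bar\alpha}$ and has the unique minimizer $\gamma e$. By Laplace's method, $v/|w|\to\gamma e$ in mean, and deviations of a fixed size have probability $O(e^{-c|w|^{\bar\alpha}})$.

**Example 11.** In the setting of Lei and Bickel (2013), their Lemma 9 shows that $F_i\delta_x$ gives mass at least $c>0$ to an interval of fixed length centered at $b^{-1}(Y_i)$, for all $x$ and $Y_i$. Hence $P(D_i\le r\mid\mathcal H_{i-1})\ge c$ for some $r$, and $P(\Lambda_t)\le Ce^{-cn^{2\varepsilon}}$. If (A1) and (A2) also hold, then (1.3) improves to (3.4), and (3.3) holds.

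## 5 Final remarks

Under (A1)–(A3) the optimal filter forgets its initial law, by Lemma 1. The failure in Theorem 9(b) therefore belongs to the algorithm. Theorem 6 shows that such a failure can occur only through all the particles leaving the signal. Heavy-tailed state noise is one way to prevent this, and an anchor is another.

The data are assumed to come from the model, and the constants may grow quickly with the dimension. As in Lei and Bickel (2013), sampling from $\hat p_i$ is exact. It is explicit in the Gaussian model of Theorem 9, but we do not bound its cost in general. The threshold (1.4) concerns the class of all $L$-Lipschitz maps, so a particular map with a larger constant may still be tracked. Models with unknown parameters are not treated.

## 6 Proofs

### 6.1 Proofs of Lemmas 1–4

*Proof of Lemma 1.* For a path $x_0,\dots,x_t$, put $e_j=|x_j-a(x_{j-1})|+|Y_j-b(x_j)|$. Call the path *typical* if $e_j>r_0$ for at most $t/(8\ell)$ indices $j$. Under any $P^\mu$, the signal has $e_j=|U_j|+|V_j|$. It is therefore atypical with probability at most

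$$2^tP(|U_1|+|V_1|>r_0)^{t/(8\ell)}\le e^{-t},$$

if $r_0$ is large. Let $\Pi^\mu$ be the law of the path given $Y_1^t$ under $P^\mu$. Then $E^\mu\Pi^\mu(\text{atypical})\le e^{-t}$.

For $j\ge\ell$ consider the product set

$$A_j=\{x:|a(x)-z_j|\le r_1\}\times\{x':|x'-z_j|\le r_1\}.$$

By (A3) we can choose $r_1$ so that $(x_{j-1},x_j)\in A_j$ whenever $e_{j-\ell+1},\dots,e_j\le r_0$. Two typical paths then both lie in $A_j$ for at least $3t/4-\ell$ indices $j$. By (A1), $q\ge q_-$ on every $A_j$, for a constant $q_-\in(0,M)$.

Fix the data, and draw independent paths $x\sim\Pi^\mu$ and $x'\sim\Pi^\nu$. Given the paths, mark each $j\in[\ell,t]$ independently with probability

$$\frac{q_-^2\,1_{A_j}(x_{j-1},x_j)\,1_{A_j}(x'_{j-1},x'_j)}{q(x_{j-1},x_j)\,q(x'_{j-1},x'_j)}.$$

On the event that $j$ is the first mark, the two transition factors at step $j$ in the joint density are replaced by the numerator of this ratio. Since $A_j$ is a product set, the joint density is then unchanged when $(x_j,\dots,x_t)$ and $(x'_j,\dots,x'_t)$ are exchanged. So $x_t$ and $x_t'$ have the same distribution on the event that some index is marked. It follows that $\|F_{0,t}\mu-F_{0,t}\nu\|_{\rm tv}$ is at most twice the probability of no mark. The lemma holds with

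$$B_t^\mu=(1-q_-^2/M^2)^{3t/4-\ell}+2\Pi^\mu(\text{atypical}).\qquad\square$$

*Proof of Lemma 2.* We drop the superscript $\mu$ and write $h=h_{k,t}$. Let $\pi=Qp_k$ and

$$\psi(x)=q(x,X_{k+1})/\pi(X_{k+1}).$$

By the Markov property, $\psi p_k$ is the law of $X_k$ given $Y_1^t$ and $X_{k+1},\dots,X_t$. Hence $h=E(\psi\mid Y_1^t)$, and

$$\psi'(x):=E\big(\psi(x)\mid Y_1^t,X_t\big)=h(x)\,F_{k,t}\delta_x(X_t)/p_t(X_t).$$

In particular,

$$E\int\|\varphi_{k,t}(\cdot,x')\|_{k,2}\,dx'=E\|\psi'-h\|_{k,2}.\tag{6.1}$$

Put $s'=1/(1-s)>2$. Since $p_k(\psi)=1$ and $\psi\le M/\pi(X_{k+1})$, both $\|\psi\|_{k,2}^{2s}$ and $\|\psi\|_{k,s'}$ are at most $M^s\pi(X_{k+1})^{-s}$.

To bound this quantity, let $\bar x=a(z_k)$ if $k\ge\ell$, and $\bar x=a^{k+1}(x_*)$ otherwise. Put $\chi(x)=1+|x-\bar x|^m$, so that $E\chi(X_{k+1})\le C$. By Hölder's inequality,

$$E\big(\pi(X_{k+1})^{-s}\mid Y_1^k\big)=\int\pi^{1-s}\le\Big(\int\pi\chi\Big)^{1-s}\Big(\int\chi^{-(1-s)/s}\Big)^s.$$

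The last integral is a finite constant, because $m(1-s)/s>d$. Thus $E\pi(X_{k+1})^{-s}\le C$. Since $2s>1$, the conditional Jensen inequality gives

$$E\|h\|_{k,2}^{2s}\le C,\qquad E\|\psi'-h\|_{k,s'}\le C.$$

Next, $hp_k$ is the law of $X_k$ given $Y_1^t$, so

$$E\|\psi'-h\|_{k,1}=E\|F_{k,t}\delta_{X_k}-F_{k,t}p_k\|_{\rm tv}\le C\rho^{t-k}.$$

The last step is Lemma 1 with the clock started at $k$: the later observations follow $P^{\delta_{X_k}}$ given $X_k$, and follow $P^{p_k}$ given $Y_1^k$.

Finally, $\|\cdot\|_{k,2}\le\|\cdot\|_{k,1}^\theta\|\cdot\|_{k,s'}^{1-\theta}$ for some $\theta\in(0,1)$ depending only on $s$. By Hölder's inequality, (6.1) is at most $C\rho^{\theta(t-k)}$. □

*Proof of Lemma 3.* We use the martingale decomposition of the unnormalized filter (see Del Moral (2004)). Let $R_0=1$ and $R_{k+1}=R_k\,\eta_k(h_{k,k+1})$. By (2.1), $R_{k+1}\hat p_{k+1}=R_kT_{k,k+1}\eta_k$. Telescoping gives

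$$R_uT_{u,t}\hat p_u-p_t=\sum_{k<u}R_kT_{k,t}(\eta_k-\hat p_k).$$

With $R_{u,t}=R_u\,\hat p_u(h_{u,t})$, it follows that

$$R_{u,t}-1=\sum_{k<u}R_k(\eta_k-\hat p_k)(h_{k,t}),\tag{6.2}$$

$$R_{u,t}\,(F_{u,t}\hat p_u-p_t)(x')=\sum_{k<u}R_k(\eta_k-\hat p_k)\big(\varphi_{k,t}(\cdot,x')\big).\tag{6.3}$$

Given $\mathcal G_k$, the vector $Y_{k+1}^t$ has density $Z_t/Z_k$. Therefore

$$E\big(h_{k,t}(x)\mid\mathcal G_k\big)=1\quad\text{for every }x,\tag{6.4}$$

and $ER_k=1$.

*Step 1: the effect of the anchor.* Let $\Gamma_k=E(R_k\hat p_k\mid Y)$, which depends only on $Y_1^k$. At most one particle is replaced, so $\Gamma_{k+1}\ge(1-1/n)T_{k,k+1}\Gamma_k$. Hence $\Gamma_k-(1-1/n)^kp_k$ is a non-negative measure, and its expected mass is at most $k/n$.

Let $S_0=\mathbb R^d$, and let $S_k=\{x:\Gamma_k(x)\le2p_k(x)\}$ for $k\ge1$. Outside $S_k$ we have $\Gamma_k\le2(\Gamma_k-p_k)$, so $E\Gamma_k(S_k^c)\le2k/n$. Write

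$$R_k(\eta_k-\hat p_k)=\xi_k+\xi_k',$$

where $\xi_k$ is the restriction of $R_k(\eta_k^0-\hat p_k)$ to $S_k$. If $\eta_0=\mu$, both terms vanish for $k=0$.

The measure $\xi'_k$ is $\mathcal G_k$-measurable, and $E\|\xi'_k\|_{\rm tv}\le(2+4k)/n$. By (6.4), the same bound holds for $E|\xi'_k|(h_{k,t})$. Also $\int|\varphi_{k,t}(x,x')|\,dx'\le2h_{k,t}(x)$. Thus the $\xi'_k$ together contribute at most $Cu^2/n$ in mean to (6.2), and to the $L^1$ norm of (6.3).

*Step 2: the normalizing constant.* Put $\bar\xi_k=1\{R_k\le2\}\xi_k$. Let $f\in L^2(p_k)$ be determined by $Y$. Then $\bar\xi_k(f)$ has mean zero given $Y$ and the draws before time $k$, and

$$E\big(\bar\xi_k(f)^2\mid Y\big)\le\frac2n\,\Gamma_k(f^21_{S_k})\le\frac4n\|f\|_{k,2}^2.\tag{6.5}$$

By orthogonality and Chebyshev's inequality,

$$P\Big(\Big|\sum_{k<u}\bar\xi_k(h_{k,t})\Big|>\frac14\ \Big|\ Y\Big)\le1\wedge\frac{64}n\sum_{k<u}\|h_{k,t}\|_{k,2}^2\le Cn^{-s}\sum_{k<u}\|h_{k,t}\|_{k,2}^{2s}.$$

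Lemma 2, Step 1 and (6.2) now give

$$P\Big(|R_{u,t}-1|>\tfrac12,\ \max_{k<u}R_k\le2\Big)\le Cu^2n^{-s}.$$

Apply this also with $(u,t)$ replaced by $(j,j)$ for each $j<u$. Since $R_{j,j}=R_j$, considering the first $j$ with $R_j>2$ yields

$$P\Big(\max_{k<u}R_k>2\ \text{ or }\ R_{u,t}<\tfrac12\Big)\le Cu^3n^{-s}.$$

*Step 3: conclusion.* Outside this last event, $\xi_k=\bar\xi_k$ for all $k<u$ and $R_{u,t}\ge1/2$. By (6.3) and (6.5),

$$E\|F_{u,t}\hat p_u-p_t\|_{\rm tv}\le\frac4{\sqrt n}\sum_{k<u}E\int\|\varphi_{k,t}(\cdot,x')\|_{k,2}\,dx'+Cu^3n^{-s}.$$

Lemma 2 completes the proof. □

*Proof of Lemma 4.* Let $N_i$ be the number of particles within distance $r$ of $X_i$. Let $\zeta_i=\int g_i\,Q\eta_{i-1}\le M$ be the normalizing constant of $\hat p_i$, and put $\zeta=\zeta_{k+1}\cdots\zeta_{k+\ell}$.

*Step 1: a small $\zeta$ makes $N$ grow.* Suppose that $N_{i-1}\ge1$ and $|U_i|,|V_i|\le1$. By (A1), $q(x,x')g_i(x')\ge c$ whenever $|x-X_{i-1}|\le r$ and $|x'-X_i|\le r$. So $\hat p_i$ gives mass at least $cN_{i-1}/(n\zeta_i)$ to the ball of radius $r$ about $X_i$.

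The number of $x_i^2,\dots,x_i^n$ in this ball is binomial, with mean $\lambda\ge cN_{i-1}/\zeta_i\ge c/M$. By the Paley–Zygmund inequality, it exceeds $\lambda/2$ with probability at least $\lambda/(4+4\lambda)\ge c$. Iterating $\ell$ times, we find $c_1\in(0,1/2]$ such that

$$P\big(N_{k+\ell}\ge c_1N_k/\zeta\mid\mathcal H_k\big)\ge2c_1\quad\text{on }\{N_k\ge1\}.\tag{6.6}$$

*Step 2: a dispersed cloud makes $\zeta$ small.* We claim that, whatever $\eta_k$ is,

$$E(\zeta\Delta_{k+\ell}\mid\mathcal H_k)\le C.\tag{6.7}$$

Let $f(x)=|x-z_{k+\ell}|^m$. This function vanishes at the anchor, so

$$\Delta_{k+\ell}\le2^m\{\eta^0_{k+\ell}(f)+f(X_{k+\ell})\}.$$

The second term satisfies the claim, by (A3) and $\zeta\le M^\ell$.

For the first term, no particle is replaced strictly between times $k$ and $k+\ell$. Integrating out the draws one time step after another gives

$$E\big(\zeta\,\eta^0_{k+\ell}(f)\mid\mathcal H_k,Y\big)=\int\eta_k(dx_k)\,f(x_{k+\ell})\prod_{i=k+1}^{k+\ell}q(x_{i-1},x_i)g_i(x_i)\,dx_i.$$

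The Lebesgue integral of the right side over the $\ell$ observations is $E^{\eta_k}|X_\ell-z_\ell|^m\le C$. The conditional density of these observations given $\mathcal H_k$ is at most $M^\ell$. This proves (6.7).

*Step 3: iteration.* By (6.7) and Markov's inequality, $\zeta\Delta_{k+\ell}\le C/c_1$ except with conditional probability at most $c_1$. Together with (6.6), this gives, on $\{N_k\ge1\}$,

$$P\big(N_{k+\ell}\ge1\vee c_2N_k\Delta_{k+\ell}\mid\mathcal H_k\big)\ge c_1.$$

Let $\theta'=1\wedge\{\theta/\log(1/c_1)\}$ and $J=\lceil\theta'\log n\rceil$. The displayed event occurs in $J$ successive blocks with probability at least $c_1^J\ge c_1n^{-\theta}$. In that case

$$n\ge N_{k+J\ell}\ge\prod_{j=1}^J(c_2\Delta_{k+j\ell}).$$

Some factor is then at most $n^{1/J}\le e^{1/\theta'}$. Take $K=e^{1/\theta'}/c_2$. □

### 6.2 Proofs of Proposition 5 and Theorem 6

*Proof of Proposition 5.* We may assume that $n$ is large. Since $n^{6\varepsilon-s}=n^{-1/2-\varepsilon}$, Lemma 3 with $\mu=p_0$ settles the case $u\le n^{2\varepsilon}$.

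Let $u>n^{2\varepsilon}$, and take $K$ from Lemma 4 with $\theta=\varepsilon/2$. Call a multiple $k$ of $\ell$ a *capture* if $\Delta_k\le K$ and $|U_{k+1}|\le1$. Let $k^*$ be the first capture in

$$I=[u-n^{2\varepsilon},\ u-\log^2n],$$

with $k^*=\infty$ if there is none.

*Step 1: a capture occurs.* Begin a trial at the first multiple $k\ge u-n^{2\varepsilon}$ of $\ell$ with $D_k\le r$, and let it last $(\lceil\log n\rceil+1)\ell$ steps. Begin each later trial at the first such time after the previous trial ends.

The noise that follows a stopping time is independent of the past. So, by Lemma 4, each trial contains a capture with conditional probability at least $cn^{-\varepsilon/2}$. On $\Lambda_u^c$, at least $cn^\varepsilon/\log n$ trials are completed within $I$. Hence

$$P(\Lambda_u^c,\ k^*=\infty)\le\exp(-cn^{\varepsilon/2}/\log n)\le C/n.\tag{6.8}$$

*Step 2: change of measure at the capture.* For a multiple $k\in I$ of $\ell$, write $\{k^*=k\}=\Omega_k\cap\{|U_{k+1}|\le1\}$. Here $\Omega_k\in\mathcal H_k$ is the event that $\Delta_k\le K$ and $I$ contains no earlier capture. By independence,

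$$\sum_kP(\Omega_k)\le1/P(|U_1|\le1).$$

On $\Omega_k$ we have $\eta_k\in\mathcal M_K$, and at least half of the particles are within $(2K)^{1/m}$ of $X_k$. So $Q\eta_k\ge c$ on the unit ball about $a(X_k)$, and

$$q(X_k,x')\,1\{|x'-a(X_k)|\le1\}\le C\,Q\eta_k(x').$$

Consequently, every non-negative function $\Phi$ of $\eta_k$ and of the observations and draws after time $k$ satisfies

$$E\big(\Phi\,1\{|U_{k+1}|\le1\}\mid\mathcal H_k\big)\le C\,E^{\eta_k}\Phi\quad\text{on }\Omega_k.\tag{6.9}$$

On the right, the clock restarts at $k$, and both the signal and the algorithm start from the measure $\eta_k$. Since $\ell$ divides $k$, this is the situation of Lemma 3.

*Step 3: conclusion.* Lemma 1, applied to the observations after time $k$, gives

$$\|F_{u,t}\hat p_u-p_t\|_{\rm tv}\le\|F_{u,t}\hat p_u-F_{k,t}\eta_k\|_{\rm tv}+B^{\eta_k}_{t-k}+B^{p_k}_{t-k}.$$

The last term has mean at most $C\rho^{\log^2n}$, by conditioning on $Y_1^k$. By (6.9) and Lemmas 1 and 3, the expectation of the first two terms on $\{k^*=k\}$ is at most

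$$C\,P(\Omega_k)\big(\rho^{t-u}n^{-1/2}+n^{6\varepsilon-s}+\rho^{\log^2n}\big).$$

Sum over the at most $n^{2\varepsilon}$ values of $k$, and use (6.8). □

*Proof of Theorem 6.* The last assertion follows from (3.1) once the rest is proved.

**Part I: the equivalences.** For large $n$, the event $\Lambda_t$ requires $D_i>r$ for at least half of the multiples of $\ell$ in its window. By Markov's inequality, $P(\Lambda_t)\le2\sup_iP(D_i>r)$. So (a) implies

$$\lim_{r\to\infty}\limsup_n\sup_tP(\Lambda_t(r,n))=0.\tag{6.10}$$

By Proposition 5, the probability in (c) is at most $P(\Lambda_t)+2C_r/x$. Thus (a) implies (c). Since the error is at most 2, (c) implies (b).

Now set $z_t=0$ for $t<\ell$. The particle $x_t^2$ is drawn from $\hat p_t$, so

$$P(D_t>2r)\le P(|X_t-z_t|>r)+P(|x_t^2-z_t|>r)\le2P(|X_t-z_t|>r)+E\|\hat p_t-p_t\|_{\rm tv}.$$

Since $\sup_tE|X_t-z_t|^m<\infty$, (b) implies (a).

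**Part II: reduction of (3.3) to a fixed lag.** Fix $j\ge1$. Put $u=(t-j)_+$ and $\tilde\tau^2=\sum_{k=u}^{t-1}\|f_{k,t}\|_{k,2}^2$. By (3.2), $E|\tau_t(f)-\tilde\tau|\le C\rho^j$. Moreover,

$$E\big(2\wedge\sqrt n\,\|F_{u,t}\hat p_u-p_t\|_{\rm tv}\big)\le2P(\Lambda_u)+C_r(\rho^j+n^{-\varepsilon}).$$

For $u>0$ this is Proposition 5, and for $u=0$ the left side vanishes. By (6.10), the right side tends to zero uniformly in $t$ as $n$, then $j$, then $r$ tend to infinity.

It therefore suffices to prove (3.3) for fixed $j$, with $\sqrt n(\hat p_t-F_{u,t}\hat p_u)(f)$ in place of the error and $\tilde\tau$ in place of $\tau_t(f)$.

**Part III: the fixed lag.** All $O_P$ and $o_P$ terms below are uniform in $t$ and $f$. Let $H=\max_{u\le k<t}\sup_xh_{k,t}(x)$.

We first show that $H=O_P(1)$. By (A1)–(A3), the vector $Y_{k+1}^t$ lies, with probability as close to 1 as desired, in a ball of fixed radius whose center depends only on $Y_1^k$. The probability that it lies in this ball while its conditional density $Z_t/Z_k$ is below $\theta$ is at most $\theta$ times the volume of the ball. Since $\beta_{k,t}\le M^{t-k}$, the claim follows.

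Abbreviate $f_{k,t}$ and $h_{k,t}$ to $f_k$ and $h_k$. By (2.1), $(F_{k,t}\nu-p_t)(f)=\nu(f_k)/\nu(h_k)$. Hence

$$(\hat p_t-F_{u,t}\hat p_u)(f)=\sum_{k=u}^{t-1}\left\{\frac{\eta_k(f_k)}{\eta_k(h_k)}-\frac{\hat p_k(f_k)}{\hat p_k(h_k)}\right\}.$$

We have $|f_k|\le2H$, $p_k(f_k)=0$ and $p_k(h_k)=1$. By (b), $\hat p_k(f_k)=o_P(1)$ and $\hat p_k(h_k)=1+o_P(1)$. The sampling errors for $f_k$ and $h_k$ are $O_P(n^{-1/2})$, and an anchor changes them by $O_P(1/n)$. Therefore

$$\sqrt n\,(\hat p_t-F_{u,t}\hat p_u)(f)=\sum_{k=u}^{t-1}G_k+o_P(1),\qquad G_k=\sqrt n\,(\eta_k^0-\hat p_k)(f_k).$$

Given $Y$ and the draws before time $k$, the variable $G_k$ is a normalized sum of $n$ i.i.d. centered variables bounded by $4H$. By (b), their variance is $\|f_k\|_{k,2}^2+o_P(1)$. So the conditional characteristic function of $G_k$ at $\theta$ equals $\exp(-\theta^2\|f_k\|_{k,2}^2/2)+o_P(1)$. The leading term depends only on $Y$, and the remainder is bounded. Conditioning successively for $k=t-1,\dots,u$ gives, for each $\theta$,

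$$\sup_{t,f}E\Big|E\big(e^{\mathrm i\theta\sum_kG_k}\mid Y\big)-e^{-\theta^2\tilde\tau^2/2}\Big|\to0.$$

Both conditional laws have second moment at most $4jH^2=O_P(1)$. The laws with second moment at most a given constant form a weakly compact set. On this set, $d_{\rm BL}$ is uniformly equivalent to the $L^1(e^{-\theta^2}d\theta)$ distance between characteristic functions, because both metrize weak convergence. Dominated convergence in $\theta$ now proves (3.3). □

### 6.3 Proofs of Section 4

We use the following consequence of a drift inequality twice.

**Lemma 12.** *Let $(\Psi_i,i\ge2)$ be non-negative and adapted to a filtration $(\mathcal F_i)$. Suppose that $E\Psi_2\le Cn^C$ and $E(\Psi_{i+1}\mid\mathcal F_i)\le\lambda\Psi_i+C$, with $\lambda<1$. Then there is $K$, independent of $n$, such that for each $t>n^{2\varepsilon}$, with probability at least $1-C/n$, at least $n^\varepsilon$ times $i\in[t-n^{2\varepsilon},t)$ satisfy $\Psi_i\le K$.*

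*Proof.* We have $\sup_iE\Psi_i\le Cn^C$. Put $\lambda'=(1+\lambda)/2$. For large $K$, $E(\Psi_{i+1}\mid\mathcal F_i)\le\lambda'\Psi_i$ on $\{\Psi_i>K\}$. So $\Psi$ exceeds $K$ at $j$ given consecutive times with probability at most $Cn^C(\lambda')^j$. For large $n$, the window contains $\lceil n^\varepsilon\rceil$ disjoint stretches of $\lfloor n^\varepsilon/2\rfloor$ times $i\ge2$. A union bound completes the proof. □

*Proof of Theorem 8(a).* The function $w\mapsto\int|v|^\kappa\nu_w(dv)$ is locally bounded. So there is $\lambda<1$ with

$$\int|v|^\kappa\,\nu_w(dv)\le\lambda L^{-\kappa}|w|^\kappa+C\quad\text{for all }w.$$

Both noise densities are mixtures of uniform densities on centered balls, so $p_W(w)$ is a non-increasing function of $|w|$. By Chebyshev's sum inequality, the average of the $|w_i^j|^\kappa$ under the weights in (4.1) is at most their unweighted average. The same device is used by Del Moral, Gerber, and Jasra (2026).

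Put $\Psi_i=\int|x-X_i|^\kappa\eta_i(dx)$. A new particle differs from $X_i$ by $V_i-V'$, and $|w_i^j|\le L|x_{i-1}^j-X_{i-1}|+|W_i|$. Since $x\mapsto x^\kappa$ is subadditive,

$$E(\Psi_i\mid\mathcal H_{i-1})\le\lambda\Psi_{i-1}+C.$$

Also $E\Psi_0\le C$ and $D_i^\kappa\le\Psi_i$. Lemma 12 gives $\sup_tP(\Lambda_t)\le C/n$ for $r=K^{1/\kappa}$, and Theorem 6 applies. □

*Proof of Theorem 8(b).* Fix $n$; constants may depend on it here. Choose $\theta\in(0,L)$ so small that $\lambda'=\lambda(L-\theta)/L-\theta>1$.

Suppose that $D_{i-1}$ is large. Except with conditional probability $C/D_{i-1}$, we have $|U_i|+|V_i|\le\theta D_{i-1}$, and then $|w_i^j|\ge(L-\theta)D_{i-1}$ for every $j$. By (4.1), except with further probability $CD_{i-1}^{-c}$, all $n$ draws satisfy $|V'|\ge\lambda(L-\theta)D_{i-1}/L$. Hence

$$P(D_i<\lambda'D_{i-1}\mid\mathcal H_{i-1})\le CD_{i-1}^{-c}.$$

These bounds are summable along a geometric sequence. So there is $r$ such that $P(D_t\to\infty\mid\mathcal H_i)\ge1/2$ on $\{D_i\ge r\}$.

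Next we show that $P(D_i\ge r\mid\mathcal H_{i-1})\ge c$ for every configuration. Given $\mathcal H_{i-1}$ and $W_i$, the variable $V_i$ has law $\nu_{W_i}$ and is independent of the $n$ draws $V'$. If $|W_i|\le1$, its density is bounded below on the centered ball of radius $(n+1)^{1/d}r$. The balls of radius $r$ about the $n$ draws leave a fraction at least $1/(n+1)$ of this ball uncovered, which proves the claim.

Thus $P(D_t\to\infty\mid\mathcal H_i)\ge c/2$ for all $i$. By Lévy's zero–one law, $D_t\to\infty$ almost surely.

Finally, let $A$ be the ball of any fixed radius $x$ about $Y_t$. Then $E\hat p_t(A)\le P(D_t\le x+|V_t|)\to0$, whereas $Ep_t(A)=P(|V_1|\le x)$. So $\liminf_tE\|\hat p_t-p_t\|_{\rm tv}\ge2P(|V_1|\le x)$. Let $x\to\infty$. □

*Proof of Theorem 9.* Here $\nu_w=N(w/L_*,\,\sigma_U^2L_*^{-1}I)$, so part (b) follows from Theorem 8(b).

For part (a), write $L=L_*$ and $S=\sigma_U^2+\sigma_V^2$. Define $\bar w_i\ge0$ by

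$$e^{-\bar w_i^2/(2S)}=\frac1n\sum_{j=1}^ne^{-|w_i^j|^2/(2S)}.$$

It is measurable with respect to $\mathcal F_i=\sigma(\mathcal H_{i-1},U_i,V_i)$. We establish a drift inequality for

$$\Psi_i=\exp\{\bar w_i+(L+1)|V_i|\}.$$

*Step 1: the new particles.* Given $\mathcal F_i$, the variables $G^j=L|Y_i-x_i^j|$ are i.i.d. Each has the law of $|w+\xi|$, where $w$ is the residual selected in (4.1) and $\xi\sim N(0,L\sigma_U^2I)$ is independent of it. By the definition of $\bar w_i$, for $x\ge0$,

$$P(|w|>\bar w_i+x\mid\mathcal F_i)\le e^{-\{(\bar w_i+x)^2-\bar w_i^2\}/(2S)}\le e^{-x^2/(2S)}.$$

This has two consequences. First, $(G^j-\bar w_i)_+$ has a uniformly sub-Gaussian tail. Put $\Xi=\{n^{-1}\sum_j(G^j-\bar w_i)_+^2\}^{1/2}$. Jensen's inequality gives $E(e^{c\Xi^2}\mid\mathcal F_i)\le C$, and hence $E(e^{2\Xi}\mid\mathcal F_i)\le C$.

Second, for each $\omega\ge1$ there is $c_\omega>0$ such that

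$$P(G^j\le\bar w_i-\omega\mid\mathcal F_i)\ge c_\omega\quad\text{on }\{\bar w_i\ge\omega+1\}.\tag{6.11}$$

Indeed, $|w|\le\bar w_i+1$ with probability at least $1-e^{-1/(2S)}$. In that case the centered ball of radius $\bar w_i-\omega$ contains a unit ball whose center is within $\omega+2$ of $w$.

*Step 2: the drift.* Put $N=|U_{i+1}|+|V_{i+1}|+L|V_i|$. Then $|Y_{i+1}-a(Y_i)|\le N$, so $|w_{i+1}^j|\le N+G^j$. By the Jensen and Minkowski inequalities,

$$\bar w_{i+1}\le\Big(\frac1n\sum_j|w_{i+1}^j|^2\Big)^{1/2}\le\bar w_i+N+\Xi.$$

Now suppose that $\bar w_i\ge K_\omega:=\omega+1+S\log(2/c_\omega)$. By (6.11) and Chernoff's bound, a fraction at least $c_\omega/2$ of the $G^j$ are at most $\bar w_i-\omega$, except with probability $e^{-nc_\omega/8}$. On that event,

$$\bar w_{i+1}^2\le(\bar w_i-\omega+N)^2+2S\log(2/c_\omega)\le(\bar w_i-\omega+N+1)^2.$$

Let $\Theta=1-\omega$ when $\bar w_i\ge K_\omega$ and this event occurs, and let $\Theta=\Xi$ otherwise. Then $\Theta$ is $\mathcal H_i$-measurable, and

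$$\Psi_{i+1}\le\Psi_i\exp\{\Theta-|V_i|+|U_{i+1}|+(L+2)|V_{i+1}|\}.$$

By independence and the Cauchy–Schwarz inequality,

$$\frac{E(\Psi_{i+1}\mid\mathcal F_i)}{\Psi_i}\le\begin{cases}Ce^{-|V_i|}&\text{always},\\ C(e^{-\omega}+e^{-nc_\omega/16})&\text{if }\bar w_i\ge K_\omega,\end{cases}$$

where $C$ does not depend on $\omega$. Choose $\omega$, and then $n_0$, so that the second bound is at most $1/2$ for $n\ge n_0$. If $\Psi_i$ is large, then either $\bar w_i\ge K_\omega$ or $Ce^{-|V_i|}\le1/2$. Therefore, for $n\ge n_0$,

$$E(\Psi_{i+1}\mid\mathcal F_i)\le\Psi_i/2+C.$$

*Step 3: conclusion.* By Lemma 3 with $u=t=1$,

$$P(|x_1^1-Y_1|>\log n)\le P(|V_1|>\log n)+E\|\hat p_1-p_1\|_{\rm tv}\le Cn^{-1/2}.$$

Also $\bar w_2^2\le|w_2^1|^2+2S\log n$. Hence $\Psi_2\le n^C$ on an event $\Omega\in\mathcal F_2$ with $P(\Omega^c)\le Cn^{-1/2}$. Apply Lemma 12 to $\Psi_i1_\Omega$, and let $K$ be its constant.

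On $\{\Psi_i\le K\}$, both $\bar w_i$ and $|V_i|$ are bounded. Since $|x_i^j-X_i|\le|V_i|+G^j/L$, Step 1 provides $r$ such that each particle is within $r$ of $X_i$ with conditional probability at least $1/2$. Thus $P(\Psi_i\le K,\ D_i>r)\le2^{-n}$, and

$$\sup_tP(\Lambda_t)\le Cn^{-1/2}+C/n+n^{2\varepsilon}2^{-n}.$$

Theorem 6 completes the proof. □
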